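# Learning Beyond the Statistical Limit of Symmetric Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent deep neural networks (DNNs) are Bayes optimal under symmetric label noise of any unknown level below $\frac{K-1}{K}$, where $K$ is the number of classes. This level is usually regarded as an information-theoretic limit. We show that for $K\ge3$ it can be crossed without knowing the noise level and without changing how the network is trained, and we determine exactly what crossing it costs. One rule is Bayes consistent at every level other than $\frac{K-1}{K}$ whenever the Bayes accuracy exceeds $2/K$. At Bayes accuracy $2/K$, no rule can guarantee more than chance. With no assumption on the distribution, the best possible guarantee is $\frac{K-1}{K-2}$ times the Bayes error, even if the noise level varies with the instance. For constant noise these facts follow from a characterization of the attainable trade-offs between the two sides of the limit. We also find the finite-sample width of the transition at $2/K$: for $K\ge4$, with $d$ feature values and $d\log d\ll n\le d^{3/2}$ examples, it has order $\sqrt{d/n}\,(\log d)^{-3/2}$.

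## 1 Introduction

Let $(X,Y)\sim P$ be a feature vector in $\mathbb R^D$ and a label in $[K]=\{1,\dots,K\}$, with posterior vector $p(x)$, where $p_k(x)=\mathbb P[Y=k\mid X=x]$. A classifier may be randomized, so we treat it as a map $g$ from features to the probability simplex. Its accuracy and error are

$$\operatorname{acc}(g)=\mathbb E\langle g(X),p(X)\rangle,\qquad L(g)=1-\operatorname{acc}(g).$$

The Bayes accuracy is $a(P)=\mathbb E\max_kp_k(X)$, and the Bayes error is $L^*=1-a(P)$.

The learner sees $n$ independent copies of $(X,Z)$. Under symmetric noise of level $\alpha\in[0,1]$, the label $Z$ equals $Y$ with probability $1-\alpha$ and is otherwise uniform on the remaining classes. Let $q(x)$ be the posterior of $Z$, and let $u=(1/K,\dots,1/K)$. Then

$$v(x):=q(x)-u=\lambda\,(p(x)-u),\qquad \lambda=1-\frac{K\alpha}{K-1}\in\Big[-\frac1{K-1},\,1\Big].\tag{1}$$

At $\alpha^*=\frac{K-1}{K}$ we have $\lambda=0$, and the labels carry no information. We call $\lambda>0$ the *low side* and $\lambda<0$ the *high side*.

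Priebe, Huang, Villar, Mu and Chen [1] prove that on the low side, maximizing any $L_1$-consistent estimate of $q$ is Bayes consistent, whether or not $\alpha$ is known. They call $\alpha^*$ the statistical limit. By (1), a learner who knows that it is on the high side can minimize instead. So the limit is one of ignorance about the side. For $K=2$ this is fatal, since exchanging the classes exchanges $\alpha$ and $1-\alpha$. How much can be learned for $K\ge3$, when $\alpha$ may lie on either side?

**Related work.** The binary low-side result is due to Lugosi [2], who also bounds the limiting error by a multiple of $L^*$ under unknown asymmetric noise. The condition $\alpha<\alpha^*$ also appears in the theory of robust losses [3]. The closest later work is by Zhu, Zhang, Gangrade and Scott [4]. They show that the noisy and clean Bayes classifiers agree for all distributions exactly when the noise is symmetric with level $\alpha(x)<\alpha^*$. In their framework the whole high side has zero relative signal strength.

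Known high-side noise is handled by loss correction [5], and $\alpha=1$ is learning from complementary labels [6]. Unknown transition matrices can be estimated under irreducibility or related geometric conditions on the posterior, usually together with a low-noise condition that fixes the class names [7], [8]. In general the Bayes classifier is then not identifiable without such conditions [9]. The idea of reading noise parameters from the extremes of the noisy posterior is used in [10], [11]. Reflection about $1/K$ also arises in the one-coin model of crowdsourcing, where it is resolved by assuming that the average worker beats chance [12].

Our finite-sample proofs use polynomial approximation and moment matching. This method was developed for nonsmooth functionals [13], [14], positivity testing [15] and support size [16].

**Our contribution.** We make no assumption about the side.

- Theorem 1 characterizes the fractions of the Bayes accuracy that one rule can guarantee on the two sides. It yields the sharp threshold $2/K$ for consistency, the optimal error ratio $\frac{K-1}{K-2}$, and the optimal excess error $1/K$.
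- Theorem 2 shows that $\frac{K-1}{K-2}L^*$ is the exact worst-case limiting error when the level, and the side, depend on the instance.
- Theorem 3 determines, up to constants, how far above $2/K$ the Bayes accuracy must be at a given sample size.

The upper bounds in Theorems 1 and 2 need only a different read-out of the estimators considered in [1].

## 2 Main Results

A *rule* maps the noisy sample to a classifier $g_n$. It is given neither $P$ nor $\alpha$.

**Definition 1 (Consistency).** An estimate $q_n$ of $q$ is $L_1$-consistent if $\mathbb Ee_n\to0$, where

$$e_n=\mathbb E\big[\|q_n(X)-q(X)\|_\infty\mid\text{data}\big].$$

A rule is Bayes consistent if $\mathbb EL(g_n)\to L^*$.

Estimates that are $L_1$-consistent for every distribution exist [17]. Euclidean projection onto the simplex preserves consistency, so we take $q_n(x)$ to be a probability vector and write $v_n=q_n-u$. For $\sigma\in\{+,-\}$, let $g_n^\sigma(x)$ predict a class that maximizes $\sigma v_{n,k}(x)$. By (1),

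$$\operatorname{acc}(g_n^\sigma)\ge a(P)-2e_n/|\lambda|\qquad\text{when }\sigma=\operatorname{sign}\lambda.\tag{2}$$

The case $\sigma=+$ gives the result that we extend.

**Theorem 1 in [1].** *If $\alpha<\alpha^*$ and $q_n$ is $L_1$-consistent, then $g_n^+$ is Bayes consistent.*

### 2.1 The exact trade-off between the two sides

**Definition 2 (Attainable profiles).** A *profile* is a nondecreasing, left-continuous function $\varphi:[1/K,1]\to[0,1]$. A pair $(\varphi_+,\varphi_-)$ is *attainable* if one rule satisfies, for every $P$ and every $\alpha\ne\alpha^*$,

$$\liminf_{n\to\infty}\mathbb E\operatorname{acc}(g_n)\ge a\,\varphi_\sigma(a),\qquad a=a(P),\quad\sigma=\operatorname{sign}\lambda.$$

Two numbers $a,b\in[\frac1{K-1},1]$ are *conjugate* if $1/a+1/b=K$.

The following example turns out to be the only obstruction.

**Lemma 1.** *For conjugate $a,b$, there are a distribution $P$ with low-side noise and a distribution $P'$ with high-side noise that give the same law of $(X,Z)$. They satisfy $a(P)=a$, $a(P')=b$ and, for every classifier $g$,*

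$$\frac{\operatorname{acc}_P(g)}{a}+\frac{\operatorname{acc}_{P'}(g)}{b}=1.\tag{3}$$

*Proof.* Fix any feature distribution and use constant posteriors. For $K\ge3$ let

$$p=\Big(a,\frac{1-a}{K-2},\dots,\frac{1-a}{K-2},0\Big),$$

and for $K=2$ let $p=(1,0)$. The largest entry is $a$, because $a\ge\frac1{K-1}$.

Put $p'_k=b(1-p_k/a)$. These numbers are nonnegative, their sum is $b(K-1/a)=1$, and their maximum is $b$. The identity $p_k/a+p'_k/b=1$ gives (3).

Conjugacy also gives $p'-u=-(b/a)(p-u)$. Hence, for small $\lambda>0$, the noise parameters $\lambda$ for $P$ and $-\lambda a/b$ for $P'$ are admissible and produce the same $q$. ∎

**Theorem 1.** *Let $K\ge2$. A pair of profiles is attainable if and only if*

$$\varphi_+(a)+\varphi_-(b)\le1\qquad\text{for all conjugate }a,b.\tag{4}$$

*When (4) holds, the pair is attained by a mixture of $g_n^+$ and $g_n^-$, for any universally $L_1$-consistent $q_n$.*

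*Proof.* A rule has the same output distribution on the two problems of Lemma 1. Taking expectations in (3) shows that (4) is necessary.

For sufficiency, hold out a number of examples that tends to infinity and is at most $n/2$, and train $q_n$ on the rest. Let $S_n^\pm$ be the average of $\max_k(\pm v_{n,k}(X_i))$ over the held-out features. Set

$$a_n^+=\frac{S_n^++S_n^-}{KS_n^-},\qquad a_n^-=\frac{S_n^++S_n^-}{KS_n^+}.$$

The coordinates of $v_n(x)$ sum to zero, so each of $S_n^+,S_n^-$ is at most $K-1$ times the other. If both vanish, output $g_n^-$. Otherwise $a_n^+$ and $a_n^-$ are conjugate, and we output

$$g_n=\varphi_+(a_n^+)\,g_n^++\big(1-\varphi_+(a_n^+)\big)\,g_n^-.\tag{5}$$

By (4), for either sign $\sigma$ the weight of $g_n^\sigma$ is at least $\varphi_\sigma(a_n^\sigma)$.

Now let $\sigma=\operatorname{sign}\lambda$, $a=a(P)$ and $m=\mathbb E\min_kp_k(X)\ge0$. If $a=1/K$, every classifier is optimal. Otherwise $m<1/K<a$. Consistency, the law of large numbers and (1) give, in probability,

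$$S_n^\sigma\to|\lambda|\Big(a-\frac1K\Big),\qquad S_n^{-\sigma}\to|\lambda|\Big(\frac1K-m\Big).$$

Therefore

$$a_n^\sigma\to\frac{a-m}{1-Km}=a+\frac{m(Ka-1)}{1-Km}\ge a.$$

Fix $\epsilon>0$. By monotonicity and left-continuity, the weight of $g_n^\sigma$ is at least $\varphi_\sigma(a)-\epsilon$ with probability tending to one. By (2), $\operatorname{acc}(g_n^\sigma)\to a$ in probability. The other component of (5) has nonnegative accuracy, so $\liminf\mathbb E\operatorname{acc}(g_n)\ge a\varphi_\sigma(a)$. ∎

**Corollary 1.** *Let $K\ge3$. Each of the following is achieved by one rule, simultaneously for all $\alpha\in[0,1]\setminus\{\alpha^*\}$.*

1. *Bayes consistency for every $P$ with $a(P)>2/K$.*
2. *$\limsup\mathbb EL(g_n)\le\frac{K-1}{K-2}L^*$ for every $P$.*
3. *$\limsup\mathbb EL(g_n)\le L^*+\frac1K$ for every $P$.*

*All three are sharp. There are two problems with Bayes accuracy $2/K$ and $\alpha\ne\alpha^*$ such that, for every $n$, every rule has expected accuracy at most $1/K$ on one of them.*

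*Proof.* Take $\varphi_+=\varphi_-$ equal to

$$\mathbf 1\{a>2/K\},\qquad\Big(\frac{K-1-1/a}{K-2}\Big)_+,\qquad1-\frac1{Ka},$$

respectively. Conjugate numbers cannot both exceed $2/K$, so the first profile satisfies (4). The other two satisfy it with equality.

For sharpness, apply Lemma 1 with $a=b=2/K$. The two accuracies sum to $2/K$. Here $L^*=1-2/K$, and the chance error $1-1/K$ equals both $\frac{K-1}{K-2}L^*$ and $L^*+1/K$. ∎

**Remark 1.** The rule in part 1 is deterministic. It predicts $\arg\max_kq_{n,k}(x)$ if $S_n^+>S_n^-$, and $\arg\min_kq_{n,k}(x)$ otherwise. It works because a posterior can rise more than $1/K$ above the uniform value but cannot fall more than $1/K$ below it.

**Remark 2.** The theorem of [1] is the profile $\varphi_+\equiv1$, and (4) then forces $\varphi_-\equiv0$. Thus a rule that is consistent for *every* low-side problem can guarantee nothing on the high side, even for deterministic labels. Giving up the problems with $a(P)\le2/K$ recovers all the others on both sides.

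**Remark 3.** The proof in [1] states that the transition matrix is invertible only if $\lambda>0$. Its eigenvalues are $1$ and $\lambda$, so it is invertible whenever $\lambda\ne0$. This does not affect the theorem proved there.

### 2.2 Instance-dependent noise levels

Now let the level be a measurable function $\alpha(x)$. Then (1) holds with $\lambda=\lambda(x)$, and different instances may lie on different sides.

We decode each instance separately. With $s^\pm=\max_k(\pm v_{n,k}(x))$, define

$$g_n(x)=\pi\,g_n^+(x)+(1-\pi)\,g_n^-(x),\qquad\pi=\frac{(K-1)s^+-s^-}{(K-2)(s^++s^-)}.\tag{6}$$

Each of $s^\pm$ is at most $K-1$ times the other, so $\pi\in[0,1]$. If $v_n(x)=0$, take $\pi=1$.

**Theorem 2.** *Let $K\ge3$ and $\alpha(X)\ne\alpha^*$ almost surely. The rule (6) satisfies*

$$\mathbb EL(g_n)\le\frac{K-1}{K-2}L^*+\mathbb E\min\Big\{1,\frac{5\|q_n(X)-q(X)\|_\infty}{|\lambda(X)|}\Big\},$$

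*and the last term tends to zero if $q_n$ is $L_1$-consistent. Conversely, for every $\ell\in[0,1-2/K]$ there are two such problems with $L^*=\ell$ such that, for every $n$, every rule has expected error at least $\frac{K-1}{K-2}\ell$ on one of them.*

*Proof.* Write $\kappa=\frac{K-1}{K-2}\le2$. Fix $x$, omit it from the notation, and let $e=\|v_n-v\|_\infty$. The choice of $\pi$ gives

$$\langle g_n,v_n\rangle=\pi s^+-(1-\pi)s^-=\kappa\,(s^+-s^-).$$

Hence $\langle g_n,v\rangle$ is within $(1+2\kappa)e\le5e$ of $\kappa(\max_kv_k+\min_kv_k)$. For either sign of $\lambda$,

$$\max_kv_k+\min_kv_k=\lambda\big(\max_kp_k+\min_kp_k-2/K\big).$$

Dividing by $\lambda$ and using $\min_kp_k\ge0$, we obtain

$$\langle g_n,p\rangle-\frac1K\ge\kappa\Big(\max_kp_k-\frac2K\Big)-\frac{5e}{|\lambda|}.$$

Since $1-1/K=\kappa(1-2/K)$, the error at $x$ is at most $\kappa(1-\max_kp_k)+5e/|\lambda|$. It is also at most one, and integration gives the bound. For every $\delta>0$, the last term of the bound is at most $\mathbb P[|\lambda(X)|<\delta]+5\,\mathbb Ee_n/\delta$. It therefore tends to zero.

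For the converse, use two feature values. The first has mass $w=\ell/(1-2/K)$ and carries one of the two problems of Lemma 1 with $a=b=2/K$. At the second, $Y=1$ and there is no noise. The resulting problems have the same noisy law and Bayes error $\ell$. By (3), the two errors of any classifier average to at least $w(1-1/K)=\kappa\ell$. ∎

**Remark 4.** When $0<L^*<1-2/K$, an unknown constant level costs nothing asymptotically, because the easy instances reveal the side for the hard ones. An instance-dependent level costs exactly the factor $\frac{K-1}{K-2}$, even for a learner who is told $L^*$.

### 2.3 The width of the transition

We return to constant $\alpha$. Corollary 1 shows a jump at $a(P)=2/K$ from chance to Bayes optimality. With finitely many examples, the Bayes accuracy must exceed $2/K$ by some gap.

Let $X$ be uniform on $d$ points, with arbitrary posteriors. Empirical frequencies estimate $q$ with error $O(\sqrt{d/n})$, which suggests a gap of that order. The correct gap is smaller by a factor $(\log d)^{3/2}$.

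Fix $K\ge4$ and $0<\lambda_0\le\frac1{K-1}$. Let $\mathcal C(\gamma)$ be the set of problems $(P,\alpha)$ with this feature distribution, $|\lambda|\ge\lambda_0$, and $a(P)\ge2/K+\gamma$.

**Theorem 3.** *Let $d\to\infty$ with $n/(d\log d)\to\infty$ and $n\le d^{3/2}$, and put*

$$\gamma^*=\sqrt{d/n}\;(\log d)^{-3/2}.$$

*There are constants $c,C>0$, depending only on $K$ and $\lambda_0$, for which the following hold.*

1. *Some rule has $\mathbb EL(g_n)-L^*=O(\sqrt{d/n})$ uniformly over $\mathcal C(C\gamma^*)$.*
2. *Every rule has $\mathbb E\operatorname{acc}(g_n)\le1/K+o(1)$ on some problem in $\mathcal C(c\gamma^*)$.*

The proof uses the Chebyshev polynomials $T_r$. They satisfy $T_r(\cos\theta)=\cos r\theta$, $T_r(\cosh\theta)=\cosh r\theta$, and $T_r(1+x)\ge1+r^2x$ for $x\ge0$. Their three-term recurrence gives $|T_r(z)|\le9^r$ for complex $|z|\le4$. Throughout, $d$ is large and the feature values are $j\in[d]$.

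*Proof of part 1.* Set

$$N=\Big\lfloor\frac n{4d}\Big\rfloor,\qquad M=\sqrt{\frac{\log d}N},\qquad r=\Big\lfloor\frac{\log d}{40}\Big\rfloor,\qquad\eta=\frac M{r^2}.$$

Then $\eta$ has order $\gamma^*$, $r\le N$, and $81^r\le d^{1/8}$.

By the Chernoff bound, every feature value occurs at least $2N$ times, except with probability $O(1/d)$. Use $N$ labels at each $j$ to form a pilot estimate $\hat v(j)$ from empirical frequencies, and reserve $N$ more. By Hoeffding's inequality, all $Kd$ pilot coordinates are within $M$ of the truth, except with probability at most $2K/d$. Condition on features and pilot labels with these properties.

*A polynomial statistic.* Fix a sign $\sigma$ and a level $t\in\{0,\eta,2\eta,\dots\}\cap[0,1]$. Write $y_{jk}=\sigma v_k(j)-t$ and $\hat y_{jk}=\sigma\hat v_k(j)-t$. The polynomial $R(y)=\eta\,T_r(1+y/M)$ satisfies

$$|R(y)|\le\eta\ \text{ on }[-2M,0],\qquad R(y)\ge y\ \text{ on }[0,\infty).\tag{7}$$

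For a pair $(j,k)$, the reserved labels at $j$ give independent variables $\xi_i=\sigma(\mathbf 1\{Z_i=k\}-1/K)-t$, with mean $y=y_{jk}$ and variance at most one. In $R(y)$, replace each power $y^s$ by the average of $\prod_{i\in I}\xi_i$ over the $s$-element sets $I\subseteq[N]$. The result $U_{jk}$ is an unbiased estimate of $R(y)$. Expanding around $y$ gives

$$U_{jk}=\sum_{s=0}^r\frac{R^{(s)}(y)}{s!}V_s,\qquad V_s=\binom Ns^{-1}\sum_{|I|=s}\prod_{i\in I}(\xi_i-y).$$

The $V_s$ are orthogonal, and $\mathbb EV_s^2\le\binom Ns^{-1}\le(r/N)^s$. If $|y|\le2M$, Cauchy's estimate on a disc of radius $M$ gives $|R^{(s)}(y)|/s!\le\eta\,9^rM^{-s}$. Since $r\le NM^2/2$,

$$\mathbb EU_{jk}^2\le\eta^2\,81^r\sum_{s\ge0}\Big(\frac r{NM^2}\Big)^s\le2\eta^2d^{1/8}.$$

Call a pair *retained* if $|\hat y_{jk}|\le M$, which implies $|y_{jk}|\le2M$. Let

$$F_{\sigma,t}=\frac1d\sum_{(j,k)\text{ retained}}U_{jk}.$$

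Different feature values contribute independently, so $\operatorname{Var}F_{\sigma,t}\le2K^2\eta^2d^{-7/8}$. There are $O(d^{1/4}\log^2d)$ choices of $(\sigma,t)$. By Chebyshev's inequality, every $F_{\sigma,t}$ is within $K\eta$ of its mean, except with probability $O(d^{-1/2})$. Assume this event.

*The tests.* Say that the test $(\sigma,t)$ *fires* if some $\hat y_{jk}>M$ or if $F_{\sigma,t}>2K\eta$. It has two properties.

(a) If all $y_{jk}\le0$, it does not fire. No $\hat y_{jk}$ exceeds $M$, and (7) gives $\mathbb EF_{\sigma,t}\le K\eta$.

(b) If $d^{-1}\sum_{j,k}(y_{jk})_+>4K\eta$, it fires. Indeed, if no $\hat y_{jk}$ exceeds $M$, then every pair with $y_{jk}>0$ is retained, and (7) gives $\mathbb EF_{\sigma,t}>3K\eta$.

*The rule.* Let $\hat\sigma$ be a sign whose test fires at the highest level, and at $j$ predict $\arg\max_k\hat\sigma\hat v_k(j)$. If no test fires, or some feature value has too few examples, predict arbitrarily.

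Let $\sigma=\operatorname{sign}\lambda$, and let $t_0$ be the smallest grid level that is at least $|\lambda|/K$. Since $-\sigma v_k(j)=|\lambda|(1/K-p_k(j))\le t_0$, property (a) shows that no test $(-\sigma,t)$ with $t\ge t_0$ fires. For the test $(\sigma,t_0)$ and a problem in $\mathcal C(\gamma)$,

$$\frac1d\sum_{j,k}(y_{jk})_+\ge|\lambda|\Big(a(P)-\frac1K\Big)-t_0\ge\lambda_0\gamma-\eta.$$

If $\gamma\ge5K\eta/\lambda_0$, this test fires by (b), and so $\hat\sigma=\sigma$.

Finally, the pilot estimate satisfies $\mathbb E\|\hat v(j)-v(j)\|_2^2\le1/N$. By (2), the expected excess error is at most

$$\frac{2}{\lambda_0\sqrt N}+O(d^{-1/2})=O\big(\sqrt{d/n}\big).\qquad∎$$

*Proof of part 2.* Now set

$$N=\frac{2n}d,\qquad r=\lceil2\log_2d\rceil,\qquad M=\sqrt{\frac rN},\qquad h=\frac M{4r^2}.$$

Then $M\to0$, and $h$ has order $\gamma^*$.

*Two priors with matching moments.* Take the nodes $x_i=\frac M2(\cos\frac{i\pi}r-1)\in[-M,0]$ for $0\le i\le r$. Let $\omega_i$ be the values at $h$ of their Lagrange basis polynomials. Then $f(h)=\sum_i\omega_if(x_i)$ for every polynomial $f$ of degree at most $r$.

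Since $h$ lies to the right of all nodes, $\omega_i$ has sign $(-1)^i$. Taking $f(x)=T_r(1+2x/M)$ gives

$$\sum_i|\omega_i|=T_r\Big(1+\frac1{2r^2}\Big)\le T_r\Big(\cosh\frac1r\Big)=\cosh1.$$

The positive and negative parts of the signed measure $\delta_h-\sum_i\omega_i\delta_{x_i}$ have equal mass, which is at most $(1+\cosh1)/2<4/3$. Normalize them to probability measures $\nu_+$ and $\nu_-$. These measures have the same first $r$ moments. The measure $\nu_-$ is supported on $[-M,0]$. The measure $\nu_+$ is supported on $[-M,0]\cup\{h\}$, and $\nu_+(\{h\})\ge3/4$.

*Two random problems.* For $y\in[-M,h]$ define

$$W(y)=(1+y,\;1-h,\;-1+h-y,\;-1,\;0,\dots,0)\in\mathbb R^K.$$

Its coordinates sum to zero and are at least $-1$. Thus $u+W(y)/K$ is a probability vector, with largest entry $(2+\max\{y,-h\})/K$. If $y\le0$, the coordinates are also at most $1$. In that case $u-W(y)/K$ is a probability vector, with largest entry $2/K$.

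Let $\tau_j=(-1)^j$. For each sign $\sigma$, draw independent $y_j\sim\nu_{\sigma\tau_j}$ and set

$$p(j)=u+\sigma\tau_jW(y_j)/K,\qquad\lambda=\sigma\lambda_0.$$

Under $\nu_+$, the variable $\max\{y,-h\}$ lies in $[-h,h]$ and has mean at least $h/2$. At least $\lfloor d/2\rfloor$ feature values use $\nu_+$. Hence, with probability $1-o(1)$,

$$a(P)\ge\frac2K+\frac h{8K}.\tag{8}$$

*The samples are indistinguishable.* For both signs, the noisy posterior is

$$q(j)=u+\lambda_0\tau_jW(y_j)/K.$$

Only the law of $y_j$ depends on $\sigma$. Condition on the features, whose law is the same for both signs. With probability $1-o(1)$, each $j$ occurs $N_j\le N$ times.

Fix $j$, and use the label distribution at $y_j=0$ as a reference. Its entries are at least $(1-\lambda_0)/K\ge\frac2{3K}$. Since $W$ is affine, the likelihood ratio of the labels at $j$ is $\prod_{i=1}^{N_j}(1+y_j\zeta_i)$. Under the reference distribution, the $\zeta_i$ are independent and centered, with variance

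$$\rho\le2\Big(\frac{\lambda_0}K\Big)^2\frac{3K}2=\frac{3\lambda_0^2}K\le\frac1{12}.$$

Let $\Delta_s$ be the difference between the $s$-th moments of $\nu_+$ and $\nu_-$. Then $\Delta_s=0$ for $s\le r$, and $|\Delta_s|\le2M^s$ for all $s$. By orthogonality, the squared $L_2$ distance between the two mixture likelihood ratios is

$$\sum_{s>r}\binom{N_j}s\rho^s\Delta_s^2\le4\sum_{s>r}\Big(\frac{\mathrm e\,N\rho M^2}s\Big)^s\le4\sum_{s>r}4^{-s}=\frac43\,4^{-r}.$$

The total variation distance at $j$ is therefore at most $2^{-r}\le d^{-2}$. Summing over $j$ shows that the two laws of the whole sample are at total variation distance $o(1)$.

*No rule beats chance.* Let $w=(1,1,-1,-1,0,\dots,0)$ and

$$\Gamma(g)=\frac1d\sum_j\tau_j\langle g(j),w\rangle\in[-1,1].$$

Since $\|W(y)-w\|_\infty\le2M$, every problem constructed with sign $\sigma$ satisfies

$$\operatorname{acc}(g)\le\frac{1+\sigma\Gamma(g)+2M}K.$$

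The expectations of $\Gamma(g_n)$ under the two signs differ by $o(1)$. So the expected accuracy, averaged over a uniform sign and the $y_j$, is at most $1/K+o(1)$. This remains true after conditioning on (8), and some problem satisfying (8) does no better than the average. Choose $c$ so that $c\gamma^*\le h/(8K)$. ∎

### 2.4 Deep networks

Theorems 1 and 2 use only the $L_1$-consistency of $q_n$ for the noisy distribution. As observed in [1], this follows from $L_2$-consistency of regression on the class indicators, which is known for suitable DNNs, including over-parameterized ones [18].

**Corollary 2.** *Let $K\ge3$, and let $q_n$ be an $L_1$-consistent DNN trained on the noisy labels without mitigation. If $a(P)>2/K$, the read-out in Remark 1 is Bayes consistent for every $\alpha\in[0,1]\setminus\{\alpha^*\}$. For every $P$, the read-out (6) has limiting expected error at most $\frac{K-1}{K-2}L^*$, provided $\alpha(X)\ne\alpha^*$ almost surely. No mitigation based on the noisy sample improves either constant.*

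## 3 Numerical Illustration

The numbers in this section are population calculations, not experiments. Take $K=10$, as in the experiments of [1], so that $\alpha^*=0.9$.

Suppose that each $p(x)$ is a permutation of $(0.9,0.1,0,\dots,0)$ and that $\alpha=0.95$. Then $\lambda=-1/18$, and $q(x)$ is the corresponding permutation of

$$\frac1{180}(10,18,19,\dots,19).$$

The statistics $S_n^+$ and $S_n^-$ converge to $1/180$ and $8/180$. Thus $a_n^+\to0.1125$ and $a_n^-\to0.9$. Any low-side explanation of these data has Bayes accuracy at most $11.25\%$, barely above chance.

| Read-out of the same estimate $q_n$ | Limiting error |
|---|---|
| Maximization, as in [1] | $100\%$ |
| Instance-wise rule (6) | $11.25\%$ |
| Rule of Remark 1 | $10\%$ (the Bayes error) |

## 4 Discussion

For three or more classes and Bayes accuracy above twice chance, $\frac{K-1}{K}$ is an isolated bad noise level. A consistent network holds enough information to classify optimally on both sides of it, and to decide which side it is on. The trade-off for all other distributions is given by (4).

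Symmetry of the noise matters here. The cyclic noise also tested in [1] moves label $k$ to $k+1$ with probability $\alpha$. At $\alpha=1$ it is a relabeling of the classes, so no assumption on the Bayes accuracy can distinguish it from $\alpha=0$.

Theorem 3 leaves two cases open. Its lower bound uses four classes, and we have not determined the width of the transition for $K=3$. We also have not determined the width for smooth posteriors or for fixed network architectures.

## References

[1] C. E. Priebe, N. Huang, S. Villar, C. Mu, and L. Chen, "Deep learning is provably robust to symmetric label noise," arXiv:2210.15083, 2022.

[2] G. Lugosi, "Learning with an unreliable teacher," *Pattern Recognition*, 1992.

[3] A. Ghosh, H. Kumar, and P. S. Sastry, "Robust loss functions under label noise for deep neural networks," *AAAI*, 2017.

[4] Y. Zhu, J. Zhang, A. Gangrade, and C. Scott, "Label noise: Ignorance is bliss," *NeurIPS*, 2024.

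[5] G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu, "Making deep neural networks robust to label noise: A loss correction approach," *CVPR*, 2017.

[6] T. Ishida, G. Niu, W. Hu, and M. Sugiyama, "Learning from complementary labels," *NeurIPS*, 2017.

[7] C. Scott, G. Blanchard, and G. Handy, "Classification with asymmetric label noise: Consistency and maximal denoising," *COLT*, 2013.

[8] X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama, "Provably end-to-end label-noise learning without anchor points," *ICML*, 2021.

[9] S. Bakshi and S. Maity, "Bayes classifier cannot be learned from noisy responses with unknown noise rates," arXiv:2304.06574, 2023.

[10] A. K. Menon, B. van Rooyen, C. S. Ong, and R. C. Williamson, "Learning from corrupted binary labels via class-probability estimation," *ICML*, 2015.

[11] H. W. J. Reeve and A. Kabán, "Classification with unknown class-conditional label noise on non-compact feature spaces," *COLT*, 2019.

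[12] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *JMLR*, 2016.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 1999.

[14] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 2011.

[15] A. Juditsky and A. Nemirovski, "On nonparametric tests of positivity/monotonicity/convexity," *Annals of Statistics*, 2002.

[16] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Annals of Statistics*, 2019.

[17] C. J. Stone, "Consistent nonparametric regression," *Annals of Statistics*, 1977.

[18] S. Drews and M. Kohler, "On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent," arXiv preprint, 2022.
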